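\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp worst-case switching bounds for near-optimal\\ controllability maximization under sparsity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In control node scheduling, $L^0/l^0$ constraints limit how long and how many nodes are active, but not how often they switch. We determine how much switching near-optimal controllability requires. Consider a continuous-time linear time-invariant system with $n$ states and horizon $T$, whose eigenvalues have imaginary parts in $[-\omega,\omega]$. At most $\beta$ nodes may be active at once, and $p_0$ nodes have a time budget. For $0<\eps<1$, every relaxed schedule can be replaced by a feasible binary schedule that retains the fraction $1-\eps$ of its Gramian in every direction and has
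\[
O\Bigl(p_0+\frac{\beta(n+\omega T)}{\sqrt\eps}+\min\Bigl\{\frac{n}{\eps^2},\,n^2\Bigr\}\Bigr)
\]
activation intervals, with an absolute constant. For $n\ge2$ and $\eps$ below an absolute threshold, this order is necessary for the minimum eigenvalue metric, in the worst case over systems with any number of candidate nodes. The proof constructs a time grid from the eigenvalues and the accuracy alone, and reduces near-optimal scheduling to a finite-dimensional problem.
\end{abstract}

\noindent\textbf{Keywords:} sparse optimal control, node scheduling, controllability Gramian, switching complexity, exponential polynomials

\section{Introduction}

A network can often be steered with much less energy when the set of actuated nodes changes over time. The design of such a schedule is usually posed as the maximization of a metric of the controllability Gramian, with an $L^0$ constraint on the active time of each node and an $l^0$ constraint on the number of simultaneously active nodes. See \citet{survey} for a survey of sparsity in control. Neither constraint restricts switching, although a schedule is usable only if it consists of a moderate number of intervals. This paper asks how many intervals are needed.

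Earlier work on the continuous-time problem concerns the exactness of its $L^1/l^1$ relaxation. \citet{IK18}, \citet{Ols} and \citet{ISK22} treated the trace of the Gramian, which does not guarantee controllability. \citet{OIK} treated differentiable metrics by a matrix Pontryagin principle, assuming that certain switching functions are not constant, and left existence and computational cost for further study. There is one such function for each pair of the $p$ candidate nodes, and it is an exponential polynomial whose order can be quadratic in the state dimension $n$. Counting zeros therefore gives only a bound of order $p^2n^2$ on the number of switches, even for a real spectrum. The bang-bang theorem of \citet{Halkin} gives finitely many switches for analytic data, but no count.

Rounding methods give other kinds of estimates. Sum-up rounding \citep{SBD} has an additive error proportional to the mesh size. Such an estimate controls the worst-case energy only when the error is below the least eigenvalue of the Gramian, which can be exponentially small in $n$. In discrete time, \citet{SOJ} obtained relative errors by spectral sparsification, under a constraint on the average number of active nodes, and \citet{BJT} studied the pointwise constraint. In discrete time, however, the possible switching instants are given in advance.

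This paper proves that the worst-case number of activation intervals needed for relative accuracy $\eps$ has the order
\begin{equation}\label{eq:N}
\Nb\triangleq p_0+\frac{\beta(n+\omega T)}{\sqrt\eps}+\min\Bigl\{\frac n{\eps^2},\,n^2\Bigr\}.
\end{equation}
Here $T$ is the horizon, $\beta$ is the $l^0$ bound, $p_0$ is the number of nodes whose $L^0$ budget is less than $T$, and $\omega$ bounds the imaginary parts of the eigenvalues. The upper bound (Theorem~\ref{th:upper}) holds for every linear time-invariant system and every $0<\eps<1$. It holds in the positive semidefinite order, and both sparsity constraints are met exactly. It does not depend on the real parts of the eigenvalues, the input matrix, the sizes of the budgets or the conditioning of the Gramian. For a real spectrum it does not depend on $T$ either. For example, with a real spectrum, $p=n$, $\beta=1$ and fixed accuracy, $O(n)$ intervals suffice. The matching lower bound (Theorem~\ref{th:lower}) holds for the minimum eigenvalue metric when $n\ge2$, $\eps$ is below an absolute threshold, and $p$ is unrestricted. We also obtain a problem in finitely many variables, convex for concave metrics, whose solutions round to such schedules.

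The main step is a growth estimate for exponential polynomials. The Bernstein inequality of \citet{BE} bounds the derivative of a real exponential sum on $[0,1]$ by a multiple of $n/\min\{t,1-t\}$ times its maximum. This weight is not integrable, so it does not yield a finite grid. We use a weight adapted to the spectrum, of total mass $O(n+\omega T)$, and we replace the maximum by averages that preserve the relaxed constraints. Several ingredients are borrowed. Contour integrals with Blaschke products were used for exponential sums by \citet{Newman}, and Lemma~\ref{lem:rational} is a form of the Bernstein--Walsh estimate \citep{Walsh}. The rounding uses the wrap-around rule of \citet{McN} and linear-size sparsification \citep{BSS}, in the partial coloring form developed by \citet{RR}, \citet{JRT} and \citet{LWZ}. The lower bound for the last term of \eqref{eq:N} is an elementary variant of known bounds for sparsifiers and $E$-optimal designs \citep{ST,NST}.

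Section~\ref{sec:pre} introduces the system and the sparsification tool. Section~\ref{sec:method} formulates the problem, constructs the grid and proves both bounds. Section~\ref{sec:con} concludes.

\subsection*{Notation}
For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. We write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and $e_1,\dots,e_n$ for the standard basis of $\R^n$. The length of an interval $I$ is $|I|$. The closed complex disc with center $z$ and radius $r$ is $D(z,r)$, and $\ii$ is the imaginary unit. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed.

\section{Preliminary}\label{sec:pre}

Let $A\in\R^{n\times n}$ and $B=[b_1,\dots,b_p]\in\R^{n\times p}$. We study the system
\[
\dot x(t)=Ax(t)+B\operatorname{diag}(v(t))\,u(t),\qquad t\in[0,T],
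\]
in which node $j$ is active at time $t$ if $v_j(t)=1$. Put
\begin{equation}\label{eq:G}
f_j(t)\triangleq e^{A(T-t)}b_j,\qquad
G(v)\triangleq\sum_{j=1}^p\int_0^T v_j(t)f_j(t)f_j(t)^\top dt .
\end{equation}
For binary $v$ this is the controllability Gramian. If it is invertible, the least input energy needed to reach $x_f$ from the origin is $x_f^\top G(v)^{-1}x_f$. For fractional $v$, \eqref{eq:G} is the relaxed Gramian of \citet{OIK}.

Fix an integer $\beta\ge1$ and budgets $\alpha_1,\dots,\alpha_p>0$. The set of relaxed schedules is
\[
\V_1\triangleq\Bigl\{v:[0,T]\to[0,1]^p\text{ measurable}:\ \sum_jv_j(t)\le\beta\ \ \forall t,\quad \int_0^Tv_j\,dt\le\alpha_j\ \ \forall j\Bigr\}.
\]
Let $\V_0$ consist of the $\{0,1\}^p$-valued members of $\V_1$. For them, the two constraints read $\|v(t)\|_{l^0}\le\beta$ and $\|v_j\|_{L^0}\le\alpha_j$. We call node $j$ \emph{budgeted} if $\alpha_j<T$, and we denote the number of budgeted nodes by $p_0$. Throughout, $\omega\ge0$ satisfies $|\Im\lambda|\le\omega$ for every eigenvalue $\lambda$ of $A$.

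A \emph{metric} is a continuous function $K\ge0$ on the positive semidefinite matrices that is nondecreasing for $\succeq$ and satisfies $K(aX)=aK(X)$ for $a>0$. Examples are $\lambda_{\min}(X)$, $(\det X)^{1/n}$, $\Tr X$, and $1/\Tr X^{-1}$ (extended by zero to singular $X$). These four are concave.

We use the following result without proof.

\begin{lemma}[{\citealp[Theorem~1.1]{LWZ}}]\label{lem:color}
There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $Y_1,\dots,Y_m\succeq0$ be $d\times d$ matrices with $\sum_lY_l\preceq I_d$, and let $\mathcal H\subset\R^m$ be a subspace of dimension at least $4m/5$. Then some $x\in\mathcal H\cap[-1,1]^m$ has at least $c_0m$ entries equal to $\pm1$ and satisfies $\|\sum_lx_lY_l\|\le16\sqrt{d/m}$.
\end{lemma}

The next lemma is the usual iteration of this result. We include it to record the dependence on the number of linear constraints.

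\begin{lemma}\label{lem:sparse}
Let $X(w)=\sum_lw_lX_l$, where the $X_l\succeq0$ are finitely many $d\times d$ matrices. Let $w\ge0$, $0<\delta\le1/2$, and $n_c$ linear functionals of $w$ be given. Then there is $\hat w\ge0$ on which the functionals take the same values as on $w$, which has at most $C(n_c+\min\{d/\delta^2,d^2\})$ nonzero entries, and which satisfies
\[
(1-\delta)X(w)\preceq X(\hat w)\preceq(1+\delta)X(w).
\]
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem for cones, $n_c+d^2$ nonzero entries suffice even with $X(\hat w)=X(w)$.

For the other bound, repeat the following step while the support of $w$ has size $m\ge5n_c+C_0d/\delta^2$, where $C_0\ge m_0$. Let $Q$ be the square root of the pseudoinverse of $X(w)$. Apply Lemma~\ref{lem:color} on the support of $w$, with $Y_l=w_lQX_lQ$ and with $\mathcal H$ the space of all $x$ such that the functionals vanish on $(w_lx_l)_l$. After a change of sign, at least $c_0m/2$ entries of $x$ equal $-1$. Replace $w_l$ by $w_l(1+x_l)$.

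The new matrix lies between $(1-16\sqrt{d/m})X(w)$ and $(1+16\sqrt{d/m})X(w)$. The sizes $m$ decrease geometrically, so the numbers $16\sqrt{d/m}$ sum to at most $\delta/2$ if $C_0$ is large. Multiplying the factors gives the claim.
\end{proof}

\section{Proposed method}\label{sec:method}

We first formulate the problem. We then estimate the entries of $f_j$ in the complex plane, build a grid from these estimates, and round on the grid.

\subsection{Problem formulation and relaxation}

An \emph{activation} of $v\in\V_0$ is a connected component of one of the sets $\{t:v_j(t)=1\}$. Let $N(v)$ be the number of activations, summed over all nodes. The schedule has at most $2N(v)$ switches.

\begin{prob}[Main problem]\label{prob:main}
Given $N$, maximize $K(G(v))$ over $v\in\V_0$ with $N(v)\le N$.
\end{prob}

\begin{prob}[Relaxed problem]\label{prob:relaxed}
Maximize $K(G(v))$ over $v\in\V_1$.
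\end{prob}

Problem~\ref{prob:relaxed} attains its maximum $J^*$, since $\V_1$ is weak-$*$ compact in $L^\infty$ and $G$ is weak-$*$ continuous. We call $v\in\V_0$ \emph{$\eps$-optimal} if $K(G(v))\ge(1-\eps)J^*$. Theorem~\ref{th:upper} will imply that $J^*$ is also the supremum over $\V_0$. Our question is how large $N$ must be for Problem~\ref{prob:main} to admit an $\eps$-optimal schedule.

Rescaling time replaces $(A,\alpha_j,\omega,T)$ by $(TA,\alpha_j/T,\omega T,1)$ and multiplies all Gramians by the same constant. \emph{We therefore take $T=1$ from now on, except in the statements of Theorems~\ref{th:upper} and~\ref{th:lower}.} Put
\[
\nu\triangleq n+\omega,\qquad \chi(s)\triangleq\det(sI_n+A)=\prod_{i=1}^n(s-\lambda_i).
\]
Thus $|\Im\lambda_i|\le\omega$. Let $\U$ be the space of real solutions $g$ of $\chi(d/dt)g=0$, extended to entire functions. By the Cayley--Hamilton theorem, $x^\top f_j\in\U$ for all $x\in\R^n$ and all $j$.

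\subsection{Growth of exponential polynomials}

Let $\kappa\ge10$ be an absolute constant, to be fixed after Lemma~\ref{lem:rational}. Define
\[
L\triangleq\kappa\nu,\qquad \ell_i\triangleq\max\{L,|\lambda_i|\},\qquad \psi(x)\triangleq\min\{x,1/x\}^{1/2},
\]
\[
\Psi(r)\triangleq\nu\,\psi(r/L)+\sum_{i=1}^n\psi(r/\ell_i),\qquad r>0.
\]
Apart from its first term, $\Psi(r)$ is a smoothed count of the $\ell_i$ that are comparable to $r$. It satisfies
\begin{equation}\label{eq:Psi}
\Psi(r)\le2\nu,\qquad \Psi(r')\le\frac{\Psi(r)}{\psi(r'/r)},\qquad \int_0^\infty\Psi(r)\frac{dr}r\le8\nu .
\end{equation}
Let $\gamma_\pm\triangleq\{\pm re^{\ii\pi/4}:r\ge L\}$.

\begin{lemma}\label{lem:rational}
There are an absolute constant $C_1\ge1$, independent of $\kappa$, and a set $\Sigma\subset\{|s|\ge L\}$ containing no root of $\chi$, such that:
\begin{itemize}
\item $\Sigma$ contains the four rays $\arg s=\pm\pi/4,\pm3\pi/4$, $|s|\ge L$;
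\item for every $r_0\ge L$, $\Sigma$ contains a circle $|s|=r$ with $r_0\le r\le2r_0$;
\item if $R=P/\chi$ with $\deg P<n$, $\gamma\in\{\gamma_+,\gamma_-\}$ and $s\in\Sigma$, then
\begin{equation}\label{eq:BW}
|R(s)|\le C_1e^{C_1\Psi(|s|)}\sup_{\sigma\in\gamma}\Bigl(|R(\sigma)|\min\{1,|\sigma/s|^2\}\Bigr).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Write $\gamma=\{r\xi:r\ge L\}$ with $|\xi|=1$. Since $L\ge10\omega$, no root lies on $\gamma$. Inequality \eqref{eq:BW} is trivial for $s\in\gamma$, so fix $s\notin\gamma$ with $|s|\ge L$ and $\chi(s)\ne0$. Put
\[
s_1=-2|s|\xi,\qquad \widetilde R(\sigma)=R(\sigma)\frac{\sigma^2}{(\sigma-s_1)^2}.
\]
Then $|R(s)|\le9|\widetilde R(s)|$, and $\sup_\gamma|\widetilde R|$ is at most the supremum in \eqref{eq:BW}.

A branch of $\zeta(\sigma)=(\sigma/\xi-L)^{1/2}$ maps the complement of $\gamma$ conformally onto the upper half-plane. Multiply $\widetilde R$ by the Blaschke factor $(\zeta-\zeta(\lambda))/(\zeta-\overline{\zeta(\lambda)})$ for each $\lambda$ in the list $\lambda_1,\dots,\lambda_n,s_1,s_1$. The product is a rational function of $\zeta$ that has no pole in the closed upper half-plane and vanishes at infinity. By the maximum principle,
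\[
|\widetilde R(s)|\le\sup_\gamma|\widetilde R|\ \prod_\lambda\left|\frac{\zeta(s)-\overline{\zeta(\lambda)}}{\zeta(s)-\zeta(\lambda)}\right|.
\]
With $\ell=\max\{L,|\lambda|\}$, we have $|\zeta(s)|^2\le2|s|$, $|\zeta(\lambda)|^2\le2\ell$ and $|\zeta(s)^2-\zeta(\lambda)^2|=|s-\lambda|$. Hence the square of each factor is
\begin{equation}\label{eq:factor}
1+\frac{4\Im\zeta(s)\Im\zeta(\lambda)}{|\zeta(s)-\zeta(\lambda)|^2}\le1+\frac{32\sqrt{|s|\ell}\,(|s|+\ell)}{|s-\lambda|^2}.
\end{equation}
The two factors belonging to $s_1$ are at most $C$.

If $s$ lies on one of the four rays, then $|s-\lambda_i|\ge|s|/\sqrt2-\omega\ge|s|/2$. Also $|s-\lambda_i|\ge\ell_i/2$ when $\ell_i\ge2|s|$. Thus $|s-\lambda_i|\ge\max\{|s|,\ell_i\}/4$, and \eqref{eq:factor} is at most $1+C\psi(|s|/\ell_i)$. This proves \eqref{eq:BW} on the rays.

If $|s|=r\ge L$, then $|s-\lambda_i|\ge|r-\ell_i|$. So the logarithm of \eqref{eq:factor} is at most $\Phi(r/\ell_i)$, where
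\[
\Phi(x)=\log\Bigl(1+\frac{32\sqrt x\,(1+x)}{(x-1)^2}\Bigr).
\]
We have $\Phi\le C\psi$ outside $[1/2,2]$, and the singularity at $x=1$ is integrable. Therefore the mean of $\Phi$ over $[x_0,2x_0]$ is at most $C\psi(x_0)$ for every $x_0>0$. By averaging, some $r\in[r_0,2r_0]$ satisfies
\[
\sum_i\Phi(r/\ell_i)\le C\Psi(r_0)\le C\Psi(r).
\]
The circle of this radius contains no root, and \eqref{eq:BW} holds on it for both choices of $\gamma$.
\end{proof}

We now fix $\kappa=300C_1$. Then
\begin{equation}\label{eq:kappa}
2C_1e^{2C_1\nu}\le e^{L/100}.
\end{equation}
The function $r\mapsto\kappa\Psi(r)/r$ decreases continuously and strictly from $\infty$ to $0$, and it is at least $1$ at $r=L$. Let $\rho$ be its inverse function. A decreasing function and its inverse have the same integral, so \eqref{eq:Psi} gives
\begin{equation}\label{eq:rho}
\rho(t)\ge L\quad(0<t\le1),\qquad\int_0^\infty\rho(t)\,dt\le8\kappa\nu .
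\end{equation}
Define
\[
m(t)\triangleq\max\{1,t\rho(t)\},\qquad\vartheta(t)\triangleq\kappa\Psi(1/t).
\]
Note that $t\rho(t)\le1$ if and only if $\vartheta(t)\le1$. For $g\in\U$ and $0<t\le1$, put
\[
H(t)\triangleq\frac1t\int_0^1|g(\tau)|\min\{1,(t/\tau)^{3/2}\}\,d\tau .
\]
Then $tH(t)$ is nondecreasing, $t^{-1/2}H(t)$ is nonincreasing, and $H(1)=\|g\|_{L^1}$, the norm being taken on $[0,1]$.

\begin{lemma}[Growth estimate]\label{lem:growth}
Let $g\in\U$, $0<t\le1/2$ and $z\in D(t,t/2)$. Then
\begin{align}
|g(z)|&\le Ce^{6m(t)}H(t),\label{eq:grow}\\
|g(z)-g(t)|&\le C\vartheta(t)H(t)\qquad\text{if }\vartheta(t)\le1.\label{eq:flat}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Laplace transforms.} Let $R_0$ and $R_1$ be the Laplace transforms of $g$ and $g(1+\cdot)$. Both have the form $P/\chi$ with $\deg P<n$. By analytic continuation,
\begin{equation}\label{eq:lap}
R_0(s)-e^{-s}R_1(s)=\int_0^1g(\tau)e^{-s\tau}d\tau .
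\end{equation}
Let $M_0=\sup_{\gamma_+}|R_0|$ and $M_1=\sup_{\gamma_-}|R_1|$, which are finite. By \eqref{eq:Psi}, \eqref{eq:BW} and \eqref{eq:kappa}, we have $|R_l|\le\frac12e^{L/100}M_l$ on $\Sigma$ for $l=0,1$. Use \eqref{eq:lap} on $\gamma_+$, and use it multiplied by $e^s$ on $\gamma_-$. Since $|\Re s|\ge L/\sqrt2$ on these rays,
\[
M_0\le\|g\|_{L^1}+\tfrac12M_1,\qquad M_1\le\|g\|_{L^1}+\tfrac12M_0 .
\]
Thus $M_1\le2\|g\|_{L^1}$, and
\begin{equation}\label{eq:R1}
|R_1(s)|\le e^{|s|/100}\|g\|_{L^1},\qquad s\in\Sigma .
\end{equation}
Returning to \eqref{eq:lap}, we get $|R_0(\sigma)|\le2\int_0^1|g(\tau)|e^{-|\sigma|\tau/2}d\tau$ on $\gamma_+$. Moreover,
\[
\min\{1,|\sigma/s|^2\}\,e^{-|\sigma|\tau/2}\le C\min\{1,(|s|\tau)^{-3/2}\}.
\]
Another application of \eqref{eq:BW} gives
\begin{equation}\label{eq:R0}
|R_0(s)|\le Ce^{C_1\Psi(|s|)}\,|s|^{-1}H(1/|s|),\qquad s\in\Sigma .
\end{equation}

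\emph{Step 2: splitting the spectrum.} Let $r\ge m(t)/t$ be the radius of a circle in $\Sigma$. Let $\Gamma_\pm\subset\Sigma$ be the positively oriented boundary of the region
\[
\{s:|s|\ge r,\ |\arg(\pm s)|\le\pi/4\}.
\]
Every root outside the circle lies in one of these two regions, because $\omega<r/\sqrt2$. The value $g(z)$ is the sum of the residues of $R_0(s)e^{sz}$. By \eqref{eq:lap}, $R_1(s)e^{s(z-1)}$ has the same residues. Since $|z-t|\le t/2\le1/4$, we have $\Re(sz)\le-|s|t/5$ in the left region and $\Re(s(z-1))\le-|s|/10$ in the right one. Hence $g(z)=g_0(z)+g_-(z)+g_+(z)$, where
\begin{gather*}
g_0(z)=\frac1{2\pi\ii}\oint_{|s|=r}R_0(s)e^{sz}ds,\\
g_-(z)=\frac1{2\pi\ii}\int_{\Gamma_-}R_0(s)e^{sz}ds,\qquad
g_+(z)=\frac1{2\pi\ii}\int_{\Gamma_+}R_1(s)e^{s(z-1)}ds .
\end{gather*}
For $|s|\ge r$ we have $|s|\ge1/t$ and $|s|\ge\rho(t)$. The latter means $\kappa\Psi(|s|)\le|s|t$. Thus \eqref{eq:R0} implies
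\begin{equation}\label{eq:R0t}
|R_0(s)|\le Ce^{|s|t/10}\,tH(t),\qquad s\in\Sigma,\ |s|\ge r .
\end{equation}
Integrate this bound over $\Gamma_-$, and integrate \eqref{eq:R1} over $\Gamma_+$ using $\|g\|_{L^1}\le t^{-1/2}H(t)\le r^{1/2}H(t)$. The result is
\begin{equation}\label{eq:tails}
|g_-(z)|+|g_+(z)|\le Ce^{-rt/20}H(t).
\end{equation}
By \eqref{eq:R0t} we also have $|g_0(z)|\le Ce^{3rt}H(t)$. Lemma~\ref{lem:rational} lets us choose $r\le2m(t)/t$, which proves \eqref{eq:grow}.

\emph{Step 3: gaps in the spectrum.} Suppose that $\vartheta=\vartheta(t)\le1$. Each $\ell\in\{L,\ell_1,\dots,\ell_n\}$ satisfies $\psi(\ell t)\le\vartheta/\kappa$, so either $\ell t\le\vartheta^2/\kappa^2$ or $\ell t\ge\kappa^2/\vartheta^2$. For $\ell=L$ the first alternative holds, since $Lt\ge1$ would give $\vartheta\ge L(Lt)^{-1/2}>1$. In particular, the annulus $\vartheta^2/\kappa^2<|s|t<\kappa^2/\vartheta^2$ contains no root, and $\vartheta^2/t\ge L$.

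Choose circles in $\Sigma$ with radii $r_1$ and $r$ such that
\[
\vartheta^2\le r_1t\le2\vartheta^2,\qquad\vartheta^{-2}\le rt\le2\vartheta^{-2}.
\]
Both lie in the annulus. As $m(t)=1$, Step 2 applies with this $r$, and \eqref{eq:tails} is at most $C\vartheta H(t)$. Move the contour of $g_0$ to $|s|=r_1$. There we have
\[
\kappa\Psi(r_1)\le\sqrt2,\qquad H(1/r_1)\le2H(t)/\vartheta,\qquad|e^{sz}-1|\le C\vartheta^2 .
\]
The first bound follows from \eqref{eq:Psi}, and the second from the two monotonicity properties of $H$. By \eqref{eq:R0}, $|g_0(z)-g_0(0)|\le C\vartheta H(t)$. So $g$ stays within $C\vartheta H(t)$ of the constant $g_0(0)$ on $D(t,t/2)$, and \eqref{eq:flat} follows.
\end{proof}

\subsection{Construction of the time grid}

For $k\ge1$, let $J_k=[2^{-k-1},2^{-k}]$, let $t_k$ be its midpoint, and put $\vartheta_k=\vartheta(t_k)$. If $\vartheta_k\le1$, leave $J_k$ undivided. Otherwise divide it into $\lceil20m(t_k)\rceil$ equal intervals. Let $\I$ be the resulting family of intervals, and put $a_I=\min\{1,\vartheta_k\}$ for $I\in\I$ with $I\subset J_k$. Integrals without limits are over $[0,1]$.

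\begin{lemma}\label{lem:local}
There are functions $\mu_I\ge0$ on $[0,1]$, $I\in\I$, such that
\begin{equation}\label{eq:mass}
\int\mu_I\le C,\qquad\sum_{I\in\I}|I|\,\mu_I(\tau)\le C\quad\forall\tau,\qquad\sum_{I\in\I}\sqrt{a_I}\le C\nu,
\end{equation}
and such that every $q=g^2$ with $g\in\U$ satisfies
\begin{equation}\label{eq:C2}
|I|\,|q'(t)|+|I|^2|q''(t)|\le Ca_I\int q\mu_I,\qquad t\in I .
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu_k(\tau)=t_k^{-1}\min\{(\tau/t_k)^{1/2},(t_k/\tau)^{3/2}\}$. Then $\int\mu_k\le3$, and summing two geometric series gives $\sum_kt_k\mu_k\le C$. The function $t_k^{-1}\min\{(t_k/\tau)^{1/2},(t_k/\tau)^{3/2}\}$ has integral at most $4$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
H(t_k)^2\le4\int q\mu_k .
\end{equation}
Every point within distance $|J_k|/4$ of $J_k$ lies in $D(t_k,t_k/2)$.

If $\vartheta_k\le1$, Lemma~\ref{lem:growth} gives $|q(z)-q(t_k)|\le C\vartheta_kH(t_k)^2$ on this disc. Cauchy's estimates and \eqref{eq:CS} yield \eqref{eq:C2} for $I=J_k$, with $\mu_I=\mu_k$.

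Now let $\vartheta_k>1$. Let $I\subset J_k$ have midpoint $y$ and length $h$, and put $d=|J_k|/4\ge5m(t_k)h$. Take a nonreal $z\in D(y,2h)$, and consider the harmonic measure at $z$ of the upper or lower half of $D(y,d)$, whichever contains $z$. The circular arc has measure at most $C|\Im z|/d\le C/m(t_k)$. On the diameter, the measure is dominated by the Poisson kernel of the half-plane. Since $\log|q|$ is subharmonic, $\log|q(z)|$ is at most its boundary mean. On the arc we use \eqref{eq:grow}, whose factor $Ce^{6m(t_k)}$ adds at most $C$ to this mean. Jensen's inequality then gives
\[
|q(z)|\le CH(t_k)^2+C\int_{y-d}^{y+d}q(\tau)\frac{|\Im z|}{|z-\tau|^2}\,d\tau .
\]
The area mean of $|\Im z|/|z-\tau|^2$ over $z\in D(y,2h)$ is at most $Ch/(h^2+(\tau-y)^2)$. By the mean value inequality and \eqref{eq:CS}, we get $|q|\le C\int q\mu_I$ on $D(y,h)$, where
\[
\mu_I(\tau)=\mu_k(\tau)+\frac h{h^2+(\tau-y)^2}\,\mathbf 1_{[t_k/2,\,3t_k/2]}(\tau).
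\]
Cauchy's estimates give \eqref{eq:C2}. Also $\int\mu_I\le3+\pi$ and
\[
\sum_{I\subset J_k}|I|\mu_I\le|J_k|\mu_k+C\,\mathbf 1_{[t_k/2,\,3t_k/2]}.
\]
Summing over $k$ proves the second bound in \eqref{eq:mass}.

For the third bound, the indices with $\vartheta_k>1$ contribute at most $21\sum_kt_k\rho(t_k)\le42\int\rho\le C\nu$, by \eqref{eq:rho} and the monotonicity of $\rho$. The other indices contribute at most
\[
\sqrt\kappa\sum_k\Bigl(\sqrt{\nu\psi(Lt_k)}+\sum_{i=1}^n\sqrt{\psi(\ell_it_k)}\Bigr)\le C\nu .\qedhere
\]
\end{proof}

The next lemma provides the grid. The functions $\phi_i$ move active time into the cells, and the kernel $S$ accounts for the error. Its two marginal bounds correspond to the two sparsity constraints.

\begin{lemma}[Time grid]\label{lem:grid}
Let $0<\delta\le1/3$. There are $M\le C\nu/\sqrt\delta$ intervals $Z_i\subset[0,1]$ with disjoint nonempty interiors and midpoints $z_i$, integrable functions $\phi_i,\varpi_i\ge0$ on $[0,1]$, and a measurable kernel $S\ge0$ on $[0,1]^2$, all depending only on $\chi$, $\omega$ and $\delta$, such that
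\begin{gather}
\sum_i\phi_i=1\ \text{a.e.},\qquad\int\phi_i\le(1+\delta)|Z_i|,\label{eq:phi}\\
\int S(t,\tau)\,d\tau\le1\quad\forall t,\qquad\int S(t,\tau)\,dt\le1\quad\forall\tau.\label{eq:S}
\end{gather}
Moreover, every $q=g^2$ with $g\in\U$ satisfies
\begin{gather}
\frac{q(z_i+s)+q(z_i-s)}2\ge q(z_i)-\int q\varpi_i\qquad\text{for }0\le s\le|Z_i|/2,\label{eq:cell}\\
\sum_i\phi_i(t)\Bigl(q(z_i)-2\int q\varpi_i\Bigr)\ge q(t)-\delta\int S(t,\tau)q(\tau)\,d\tau\qquad\text{for a.e. }t.\label{eq:move}
\end{gather}
\end{lemma}

\begin{proof}
We treat $t\in(0,1/2]$. The other half is obtained from the functions $g(1-t)$, whose characteristic roots are $-\lambda_i$. Let $0<\eta\le\delta$. No constant below depends on $\eta$.

\emph{Runs.} The points $1/L,1/\ell_1,\dots,1/\ell_n$ cut $(0,\infty)$ into at most $n+2$ disjoint intervals. On each of them $\vartheta(t)=a\sqrt t+b/\sqrt t$ with constants $a,b\ge0$. A \emph{run} is the set of indices $k$ such that $t_k$ lies in a given one of these intervals and $\vartheta_k\le\eta$. By convexity in $\log t$, a run consists of consecutive integers. Summing the two geometric series shows that
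\begin{equation}\label{eq:run}
\sum_{k\text{ in a run}}\vartheta_k\le C\eta .
\end{equation}
In each run, keep the first $\lceil\log_2(1/\eta)\rceil+1$ indices and discard any others. Keep all indices outside the runs.

\emph{Kept indices.} Let $I\in\I$ lie in $J_k$, where $k$ is kept. Put $N_I=\lceil\sqrt{a_I/\eta}\,\rceil$ and
\[
\tau_l=\min I+|I|\sin^2\frac{\pi l}{2N_I}\quad(0\le l\le N_I),\qquad\tau_{-1}=\tau_0,\qquad\tau_{N_I+1}=\tau_{N_I}.
\]
The cells in $I$ are $Z_l=[(\tau_{l-1}+\tau_l)/2,(\tau_l+\tau_{l+1})/2]$ for $0\le l\le N_I$. Let $\phi_l$ be the piecewise linear hat function of the node $\tau_l$ on $I$, extended by zero. Then
\[
\int\phi_l=|Z_l|,\qquad\tau_{l+1}-\tau_l\le\frac{C|I|}{N_I},\qquad|z_l-\tau_l|=\frac{|\tau_{l+1}-2\tau_l+\tau_{l-1}|}4\le\frac{C|I|}{N_I^2},
\]
including at both end nodes. Since $a_I/N_I^2\le\eta$, Taylor's formula and \eqref{eq:C2} show that both
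\[
\Bigl|q(t)-\sum_l\phi_l(t)q(z_l)\Bigr|\quad(t\in I)\qquad\text{and}\qquad|q(z_l+s)+q(z_l-s)-2q(z_l)|\quad(|s|\le|Z_l|/2)
\]
are at most $C_2\eta\int q\mu_I$. Set $\varpi_l=C_2\eta\mu_I$, and set $S_0(t,\cdot)=\mu_I$ for $t$ in the interior of $I$. Then \eqref{eq:cell} holds, and for such $t$,
\begin{equation}\label{eq:move0}
\sum_i\phi_i(t)\Bigl(q(z_i)-2\int q\varpi_i\Bigr)\ge q(t)-C\eta\int S_0(t,\tau)q(\tau)\,d\tau .
\end{equation}

\emph{Discarded indices.} Consider a run with first index $k_0$. The interval $J_{k_0}$ has exactly two cells, of equal length. Redefine their two functions $\phi_i$ to be $1/2$ on all discarded intervals of the run. These intervals have total length at most $\eta|J_{k_0}|$, so \eqref{eq:phi} holds. Let $k$ be discarded. For $t\in J_k$ and $y\in J_{k_0}$, \eqref{eq:C2} gives
\[
|q(t)-q(y)|\le C\sum_{l=k_0}^k\vartheta_l\int q\mu_{J_l}.
\]
Hence \eqref{eq:move0} holds in the interior of $J_k$ with
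\[
S_0(t,\cdot)=\mu_{J_{k_0}}+\sum_{l=k_0}^k\frac{\vartheta_l}\eta\,\mu_{J_l}.
\]
At the countably many remaining points $t$, set $S_0(t,\cdot)=0$.

\emph{Marginals.} By \eqref{eq:mass} and \eqref{eq:run}, $\int S_0(t,\tau)\,d\tau\le C$. Since $\vartheta_l\le\eta$ in a run and $\sum_{k\ge l}|J_k|=2|J_l|$, the discarded part of a run contributes at most $3\sum_{l\text{ in the run}}|J_l|\mu_{J_l}(\tau)$ to $\int S_0(t,\tau)\,dt$. So this integral is also at most $C$, by \eqref{eq:mass}. After combining the two halves of $[0,1]$, divide $S_0$ by an absolute constant to obtain $S$ satisfying \eqref{eq:S}. Taking $\eta=c\delta$ with $c$ small turns \eqref{eq:move0} into \eqref{eq:move}.

\emph{Number of cells.} Outside the runs we have $a_I\ge\eta$, so $N_I+1\le3\sqrt{a_I/\eta}$. By \eqref{eq:mass}, these intervals contain at most $C\nu/\sqrt\eta$ cells. The runs add at most $2(n+2)(\log_2(1/\eta)+2)\le Cn/\sqrt\eta$ cells.
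\end{proof}

\subsection{Finite-dimensional relaxation and rounding}

Fix $\delta$ and the grid of Lemma~\ref{lem:grid}. The variable $w_{ij}$ will be the active time of node $j$ in the cell $Z_i$. Define
\[
\W\triangleq\Bigl\{w\in\R^{M\times p}:\ 0\le w_{ij}\le|Z_i|,\quad\sum_jw_{ij}\le\beta|Z_i|,\quad\sum_iw_{ij}\le\alpha_j\Bigr\},
\]
\[
F_{ij}\triangleq f_j(z_i)f_j(z_i)^\top,\qquad E_{ij}\triangleq\int f_jf_j^\top\varpi_i,\qquad\Lambda(w)\triangleq\sum_{i,j}w_{ij}(F_{ij}-2E_{ij}).
\]

\begin{prob}[Finite-dimensional problem]\label{prob:finite}
Maximize $K(X)$ over $w\in\W$ and symmetric $X$ with $0\preceq X\preceq\Lambda(w)$.
\end{prob}

The feasible set is nonempty, compact and convex. Besides $X$, there are $pM\le Cp\nu/\sqrt\delta$ variables.

\begin{theorem}\label{th:finite}
Let $0<\delta\le1/3$.
\begin{enumerate}
\item[(i)] For every $v\in\V_1$ there is $w\in\W$ with $\Lambda(w)\succeq\frac{1-\delta}{1+\delta}G(v)$.
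\item[(ii)] For every $w\in\W$ there is $\hat v\in\V_0$ with $G(\hat v)\succeq(1-\delta)\Lambda(w)$ and
\[
N(\hat v)\le C\bigl(p_0+\beta M+\min\{n/\delta^2,n^2\}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Define $(\mathcal Sv)_j(\tau)=\int S(t,\tau)v_j(t)\,dt$. The first bound in \eqref{eq:S} shows that $\mathcal S$ preserves the budgets. The second shows that it preserves the pointwise constraints. Thus $\mathcal S$ maps $\V_1$ into itself, and
\[
v^+=(1-\delta)\sum_{l\ge0}\delta^l\mathcal S^lv\in\V_1,\qquad v^+-\delta\mathcal Sv^+=(1-\delta)v .
\]
Put $w_{ij}=(1+\delta)^{-1}\int\phi_iv_j^+$. Then $w\in\W$ by \eqref{eq:phi}. For $x\in\R^n$, apply \eqref{eq:move} to $q=(x^\top f_j)^2$, multiply by $v_j^+(t)$, integrate, and sum over $j$. Since $x$ is arbitrary,
\[
(1+\delta)\Lambda(w)\succeq G(v^+)-\delta G(\mathcal Sv^+)=(1-\delta)G(v).
\]

(ii) We first make $w$ sparse. For each cell $Z_i$, partition the nodes into groups as follows. Start with singletons, and merge two groups whenever the sum of $w_{ij}$ over their union is at most $|Z_i|$. At the end, each group has weight at most $|Z_i|$ and any two groups together weigh more than $|Z_i|$. The total weight is at most $\beta|Z_i|$, so there are at most $2\beta$ groups.

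Apply Lemma~\ref{lem:sparse} to the $2n\times2n$ matrices $\operatorname{diag}(F_{ij},E_{ij})$. As linear functionals take the weight of every group and the sum $\sum_iw_{ij}$ for every budgeted node. Their number is at most $2\beta M+p_0$. The resulting $\hat w$ lies in $\W$. Indeed, the group weights enforce the first two constraints, and an unbudgeted node has $\sum_i\hat w_{ij}\le\sum_i|Z_i|\le1\le\alpha_j$. Since $1+\delta\le2(1-\delta)$,
\begin{equation}\label{eq:hatw}
\sum_{i,j}\hat w_{ij}(F_{ij}-E_{ij})\succeq\sum_{i,j}w_{ij}\bigl((1-\delta)F_{ij}-(1+\delta)E_{ij}\bigr)\succeq(1-\delta)\Lambda(w).
\end{equation}

Next we place the activations. For each $i$, lay half-open intervals of lengths $\hat w_{ij}/2$, $j=1,\dots,p$, end to end in $[0,\beta|Z_i|/2)$, and reduce them modulo $|Z_i|/2$. Because $\hat w_{ij}\le|Z_i|$, this gives sets $Y_{ij}\subset[0,|Z_i|/2)$ of measure $\hat w_{ij}/2$, each a union of at most two intervals. For fixed $i$, no point belongs to more than $\beta$ of them. Put $\hat v_j(t)=1$ if $|t-z_i|\in Y_{ij}$ for some $i$, and $\hat v_j(t)=0$ otherwise. Then $\hat v\in\V_0$. Each nonzero entry of $\hat w$ creates at most four activations, which gives the bound on $N(\hat v)$.

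Finally, integrate \eqref{eq:cell} for $q=(x^\top f_j)^2$ over $s\in Y_{ij}$, and sum over $i$ and $j$. This yields $G(\hat v)\succeq\sum_{i,j}\hat w_{ij}(F_{ij}-E_{ij})$. Now use \eqref{eq:hatw}.
\end{proof}

\subsection{Switching bound and sharpness}

We can now prove the two main theorems. Recall $\Nb$ from \eqref{eq:N}.

\begin{theorem}[Upper bound]\label{th:upper}
There is an absolute constant $C$ with the following property. Let $A$, $B$, $T$, $\alpha_j$, $\beta$, $p_0$ and $\omega$ be as in Section~\ref{sec:pre}, and let $0<\eps<1$. For every $v\in\V_1$ there is $\hat v\in\V_0$ such that
\[
G(\hat v)\succeq(1-\eps)G(v),\qquad N(\hat v)\le C\Nb .
\]
In particular, every metric $K$ has an $\eps$-optimal schedule with at most $C\Nb$ activations. After rescaling time, one is obtained by applying Theorem~\ref{th:finite}(ii) to any solution of Problem~\ref{prob:finite} with $\delta=\eps/3$.
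\end{theorem}

\begin{proof}
Take $\delta=\eps/3$ and apply both parts of Theorem~\ref{th:finite}. The first claim follows from $(1-\delta)^2/(1+\delta)\ge1-3\delta$ and $M\le C\nu/\sqrt\delta$.

Let $(w,X)$ solve Problem~\ref{prob:finite}. By part (i), $K(X)\ge\frac{1-\delta}{1+\delta}J^*$. The schedule from part (ii) satisfies $G(\hat v)\succeq(1-\delta)X$. Hence $K(G(\hat v))\ge(1-\eps)J^*$.
\end{proof}

When $G(v)$ is invertible, the theorem gives $x_f^\top G(\hat v)^{-1}x_f\le(1-\eps)^{-1}x_f^\top G(v)^{-1}x_f$ for all targets $x_f$ at once. As an illustration, take a network with real spectrum, $B=I_n$, $\beta=1$ and no budgeted nodes, and let $v_j\equiv1/n$ and $\eps=1/2$. Then a single input that changes its node $O(n)$ times reaches every target with at most $2n$ times the energy needed under full actuation, for any given horizon.

\begin{theorem}[Lower bound]\label{th:lower}
There are absolute constants $c,\eps_0>0$ with the following property. Let $n\ge2$, $\beta\ge1$ and $p_0\ge0$ be integers, and let $\omega\ge0$, $T>0$ and $0<\eps\le\eps_0$. Then there is a controllable pair $(A,B)$ with $n$ states and some number $p$ of candidate nodes, whose eigenvalues have imaginary parts in $[-\omega,\omega]$, and there are budgets with at most $p_0$ budgeted nodes, such that every $\eps$-optimal schedule for $K=\lambda_{\min}$ has at least $c\Nb$ activations.
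\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} Suppose that a system, not necessarily controllable, and a schedule $v\in\V_1$ have the property
\begin{equation}\label{eq:hard}
\hat v\in\V_0,\quad G(\hat v)\succeq(1-\eps)G(v)\quad\Longrightarrow\quad N(\hat v)\ge N_0 .
\end{equation}
For $0<\sigma<1$, append $n$ unbudgeted columns $\sigma e_1,\dots,\sigma e_n$ to $B$. The new pair is controllable. The relaxed schedule $((1-\sigma)v,\sigma/n,\dots,\sigma/n)$ is feasible, and its Gramian $P_\sigma$ is positive definite. In the state coordinates $P_\sigma^{-1/2}x$, the metric $\lambda_{\min}$ has $J^*\ge1$. So a schedule that is $\eps$-optimal in these coordinates has a Gramian $\succeq(1-\eps)P_\sigma$ in the original ones.

Suppose that such schedules with fewer than $N_0$ activations exist along a sequence $\sigma\to0$. Pass to a subsequence on which each node has a fixed number of activations and all endpoints converge. Drop the appended nodes and take the open limiting intervals. This gives a member of $\V_0$ that contradicts \eqref{eq:hard}, since $P_\sigma\to G(v)$. Thus, for small $\sigma$, the transformed system needs at least $N_0$ activations.

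It remains to obtain \eqref{eq:hard} with $N_0$ comparable to each of $p_0$, $\beta\omega/\sqrt\eps$, $\beta n/\sqrt\eps$ and $\min\{n/\eps^2,n^2\}$, because the largest of these is at least $\Nb/4$. Only Step 2 uses budgeted nodes.

\emph{Step 2: budgets.} Let $p=p_0\ge1$, $A=0$, $b_j=e_1$ and $v_j\equiv\alpha_j=1/(2p_0)$. Then $e_1^\top G(v)e_1=1/2$, and each node contributes at most $1/(2p_0)$ to $e_1^\top G(\hat v)e_1$. So $\hat v$ must use at least $(1-\eps)p_0$ nodes.

\emph{Step 3: rotation of the best node.} We use two matrices $A$. For each of them we find $\Omega>0$ and a function $P(t)=r(t)e^{\ii\varphi(t)}$ with
\begin{equation}\label{eq:phase}
\tfrac12\le r\le2,\qquad\tfrac12\Omega\le\varphi'\le2\Omega\qquad\text{on }[0,1],
\end{equation}
such that $\Re(e^{-\ii\theta}P(t))$ has the form $e_1^\top e^{A(1-t)}b$ for every real $\theta$.

If $\omega>0$, the first matrix is a planar rotation generator of frequency $\omega$, padded with zeros. Here $\Omega=\omega$ and $P(t)=e^{\ii\omega t}$. The second is the upper nilpotent Jordan block, for which $e_1^\top e^{A(1-t)}b$ ranges over all real polynomials of degree less than $n$. Here $\Omega=(n-1)/20$, and $P$ is the Taylor polynomial of $e^{\ii\Omega t}$ of degree $n-1$. The Taylor remainders satisfy
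\[
|P-e^{\ii\Omega t}|\le\frac{\Omega^n}{n!}\le\Bigl(\frac e{20}\Bigr)^2,\qquad\Bigl|\frac{P'}{\ii\Omega}-e^{\ii\Omega t}\Bigr|\le\frac{\Omega^{n-1}}{(n-1)!}\le\frac e{20}.
\]
Since $\varphi'=\Im(P'/P)$, this gives \eqref{eq:phase}.

In both cases, take $\lceil2/\sqrt\eps\,\rceil$ equally spaced angles modulo $\pi$, and $\beta$ nodes for each angle. Choose the column of a node with angle $\theta_j$ so that $e_1^\top f_j=r\cos(\varphi-\theta_j)$. Let $v$ activate at time $t$ the $\beta$ nodes of an angle nearest to $\varphi(t)$. Then $e_1^\top G(v)e_1\ge(1-\eps)\beta\int r^2$. If $G(\hat v)\succeq(1-\eps)G(v)$, it follows that
\[
\int r^2\Bigl(\beta-\sum_j\hat v_j\Bigr)+\sum_j\int\hat v_j\,r^2\sin^2(\varphi-\theta_j)\le2\eps\beta\int r^2\le8\eps\beta .
\]
Both terms on the left are nonnegative. We may assume that $\hat v$ has finitely many activations, with lengths $h_l$. By \eqref{eq:phase}, the integral of $\sin^2(\varphi-\theta)$ over any interval of length $h$ is at least $ch\min\{1,\Omega h\}^2$. For $\eps\le1/64$ we conclude that
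\[
\sum_lh_l\ge\frac\beta2,\qquad\sum_lh_l\min\{1,\Omega h_l\}^2\le C_3\eps\beta .
\]
Let $4C_3\eps\le1$. The activations with $\Omega h_l>2\sqrt{C_3\eps}$ then have total length at most $\beta/4$. The others have total length at least $\beta/4$, so their number is at least $\beta\Omega/(8\sqrt{C_3\eps})$. The two choices of $\Omega$ give $N_0\ge c\beta\omega/\sqrt\eps$ and $N_0\ge c\beta n/\sqrt\eps$.

\emph{Step 4: the number of directions.} Let $\eps\le1/32$, $A=0$, $m=\lfloor n/2\rfloor$ and $d=\min\{m,\lfloor(32\eps)^{-2}\rfloor\}$. Take a simple $d$-regular bipartite graph on the vertices $1,\dots,2m$, with $m$ vertices on each side. For each edge $\{a,a'\}$ take $\beta$ nodes with column $e_a+e_{a'}$, and let all $v_j\equiv1/(md)$.

Suppose that $G(\hat v)\succeq(1-\eps)G(v)$. Let $w_{aa'}$ be $md/\beta$ times the total active time of the nodes of the edge $\{a,a'\}$. Then $\sum w_{aa'}\le md$, and
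\[
\Delta=\sum_{\{a,a'\}}(w_{aa'}-1+\eps)(e_a+e_{a'})(e_a+e_{a'})^\top\succeq0,\qquad\Tr\Delta\le2\eps md .
\]
Delete the vertices with $\Delta_{aa}>8\eps d$. There are at most $m/4$ of them, so at least $3md/4$ edges remain. Write the principal submatrix on the remaining vertices as $\Delta_1+\Delta_2$, where $\Delta_1$ is its diagonal. Changing the signs of the coordinates on one side of the graph shows that $\Delta_1-\Delta_2\succeq0$ too. Hence $\|\Delta_2\|\le8\eps d$, and
\[
\|\Delta_2\|_F^2\le2m(8\eps d)^2\le md/8 .
\]
Each remaining edge with $w_{aa'}=0$ contributes $2(1-\eps)^2\ge1/2$ to the left side. There are thus at most $md/4$ such edges, and $\hat v$ uses nodes of at least $md/2$ different edges. This gives $N_0\ge md/2\ge c\min\{n/\eps^2,n^2\}$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that $O(\Nb)$ activations always suffice to retain the fraction $1-\eps$ of a relaxed Gramian under exact $L^0/l^0$ constraints. For $n\ge2$ and small $\eps$, this order cannot be improved for the minimum eigenvalue metric, in the worst case over systems and numbers of candidate nodes. At fixed accuracy, the count is governed by the budgeted nodes, the number of simultaneous inputs, the state dimension and the number of oscillations within the horizon. It is unaffected by stiffness or by the conditioning of the Gramian.

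The absolute constants have not been optimized, and we have not analyzed the bit complexity of Problem~\ref{prob:finite}. The examples in Theorem~\ref{th:lower} use more candidate nodes as $\eps$ decreases, so the sharp order for fixed $p$ is not determined here. It is also open whether the term $\omega T$ is needed for the determinant metric.

\begin{thebibliography}{99}

\bibitem[Ballotta et~al.(2024)]{BJT}
Ballotta, L., Joseph, G., and Thete, I.R. (2024). Pointwise-sparse actuator scheduling for linear systems with controllability guarantee. arXiv:2407.12125.

\bibitem[Ballotta et~al.(2026)]{survey}
Ballotta, L., Joseph, G., Abbas, W., Fosson, S.M., Murthy, C.R., Nagahara, M., Olshevsky, A., Poe, K., and Vidal, R. (2026). Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787.

\bibitem[Batson et~al.(2012)]{BSS}
Batson, J., Spielman, D.A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41, 1704--1721.

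\bibitem[Borwein and Erd\'elyi(1996)]{BE}
Borwein, P. and Erd\'elyi, T. (1996). A sharp Bernstein-type inequality for exponential sums. \emph{Journal f\"ur die reine und angewandte Mathematik}, 476, 127--141.

\bibitem[Halkin(1965)]{Halkin}
Halkin, H. (1965). A generalization of LaSalle's ``bang-bang'' principle. \emph{SIAM Journal on Control}, 2, 199--202.

\bibitem[Ikeda and Kashima(2018)]{IK18}
Ikeda, T. and Kashima, K. (2018). Sparsity-constrained controllability maximization with application to time-varying control node selection. \emph{IEEE Control Systems Letters}, 2, 321--326.

\bibitem[Ikeda et~al.(2022)]{ISK22}
Ikeda, T., Sakurama, K., and Kashima, K. (2022). Multiple sparsity constrained control node scheduling with application to rebalancing of mobility networks. \emph{IEEE Transactions on Automatic Control}, 67, 4314--4321.

\bibitem[Jambulapati et~al.(2024)]{JRT}
Jambulapati, A., Reis, V., and Tian, K. (2024). Linear-sized sparsifiers via near-linear time discrepancy theory. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.

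\bibitem[Lau et~al.(2024)]{LWZ}
Lau, L.C., Wang, R., and Zhou, H. (2024). Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

\bibitem[McNaughton(1959)]{McN}
McNaughton, R. (1959). Scheduling with deadlines and loss functions. \emph{Management Science}, 6, 1--12.

\bibitem[Newman(1976)]{Newman}
Newman, D.J. (1976). Derivative bounds for M\"untz polynomials. \emph{Journal of Approximation Theory}, 18, 360--362.

\bibitem[Nikolov et~al.(2019)]{NST}
Nikolov, A., Singh, M., and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for $A$-optimal design. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Ohtsuka et~al.(2022)]{OIK}
Ohtsuka, T., Ikeda, T., and Kashima, K. (2022). Matrix Pontryagin principle approach to controllability metrics maximization under sparsity constraints. arXiv preprint, March 2022.

\bibitem[Olshevsky(2019)]{Ols}
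Olshevsky, A. (2019). On a relaxation of time-varying actuator placement. arXiv:1912.09454.

\bibitem[Reis and Rothvoss(2020)]{RR}
Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Sager et~al.(2012)]{SBD}
Sager, S., Bock, H.G., and Diehl, M. (2012). The integer approximation error in mixed-integer optimal control. \emph{Mathematical Programming}, 133, 1--23.

\bibitem[Siami et~al.(2021)]{SOJ}
Siami, M., Olshevsky, A., and Jadbabaie, A. (2021). Deterministic and randomized actuator scheduling with guaranteed performance bounds. \emph{IEEE Transactions on Automatic Control}, 66. arXiv:1805.00606.

\bibitem[Srivastava and Trevisan(2018)]{ST}
Srivastava, N. and Trevisan, L. (2018). An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.

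\bibitem[Walsh(1935)]{Walsh}
Walsh, J.L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.

\end{thebibliography}

\end{document}
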